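\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Increasing hazard rate of mixtures with arbitrarily many components from a natural exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixing can destroy an increasing hazard rate. Bar-Lev and Letac gave a sufficient condition under which a mixture of two members of a log concave natural exponential family (NEF) keeps this property. We give necessary and sufficient conditions, with no limit on the number of components, for NEF's with densities proportional to $e^{-\lambda x}s(x)$, where $s$ is positive and continuously differentiable on $(a,\infty)$. First, all mixing laws on $[\lambda_1,\lambda_2]$ with mass at least $p$ at $\lambda_1$ give an increasing hazard rate if and only if the two-point ones do. For the normal NEF and the gamma NEF with shape greater than one, and for $0<p<1$, it is enough to test a single mixture at a single point. Second, we determine which closed parameter sets with a least point are supports of mixing laws giving an increasing hazard rate. This uses a condition on the left tail, which holds if $a$ is finite or $s$ is log concave. For a finite set only the two smallest points matter. The results are applied to the normal, gamma, inverse Gaussian, hyperbolic cosine, Ressel and Kummer type 2 NEF's.
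\end{abstract}

\section{Introduction}

In a heterogeneous population the weak units fail first, so the hazard rate of the population may go down although that of every unit goes up. Deciding when a mixture has an increasing hazard rate is therefore an old problem of reliability theory and survival analysis; see Barlow et al.\ (1963), Gurland and Sethuraman (1995) and Block et al.\ (2003). Lynch (1999) has a closure theorem for survival functions which are jointly log concave in the variable and the parameter. Mixtures of two gamma laws are analysed by Gupta and Warren (2001), and mixtures of two normal laws by Block et al.\ (2005).

This study concerns mixtures within one natural exponential family (NEF). Let $s=e^{-b}$, where $b$ is continuously differentiable on $(a,\infty)$ and $-\infty\le a<\infty$. Whenever $b''$ is mentioned, it is assumed to exist and be continuous. Put
\[
L(\lambda)=\int_a^\infty e^{-\lambda x}s(x)dx,\qquad f_\lambda(x)=\frac{e^{-\lambda x}s(x)}{L(\lambda)},\qquad \lambda\in\Lambda,
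\]
where the interior $\Lambda$ of $\{L<\infty\}$ is not empty. A \emph{mixing law} is a probability $\nu$ on $\Lambda$. We call it \emph{admissible} if the density $f_\nu=\int f_\lambda\,\nu(d\lambda)$ has an increasing (that is, nondecreasing) hazard rate. Our starting point is the main result of Bar-Lev and Letac (2012), their Proposition 2. We quote that paper by the numbering of its arXiv version.

\begin{proposition}[Bar-Lev and Letac]\label{BL}
Let $b''\ge0$ and $T=1/\sqrt{b''}$. For $\lambda_1<\lambda_2$ in $\Lambda$ and $0<p<1$ put
\begin{equation}\label{cd}
c=\frac{\lambda_2-\lambda_1}{2},\qquad d=\frac12\log\frac{pL(\lambda_2)}{(1-p)L(\lambda_1)}.
\end{equation}
Then $p\delta_{\lambda_1}+(1-p)\delta_{\lambda_2}$ is admissible if, for all $x>a$,
\begin{equation}\label{P}
cT(x)\le\cosh(cx+d).
\end{equation}
\end{proposition}

Condition (\ref{P}) says that the mixture is log concave, which is sufficient (Glaser, 1980) but not necessary. Bar-Lev and Letac also remark that their result does not appear to extend beyond two components. We remove the restriction to two components and the assumption of log concavity, and we obtain conditions which are necessary as well as sufficient. There are two questions.

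The first is how much weight the component with the heaviest right tail must have. Let $\mathcal M(\lambda_1,\lambda_2,p)$ be the set of all laws on $[\lambda_1,\lambda_2]$ with mass at least $p$ at $\lambda_1$. Theorem \ref{main1} shows that all of them are admissible if and only if the two-point ones are, and this is an explicit inequality. For the normal NEF and the gamma NEF with shape $\alpha>1$, and for $0<p<1$, Theorem \ref{main3} shows more. The single law $p\delta_{\lambda_1}+(1-p)\delta_{\lambda_2}$ decides for the whole class, and it has to be tested at one value of $x$ at most.

The second question is which members of the NEF can be mixed at all. Theorem \ref{main2} answers it for every closed parameter set with a least point, under a condition on the left tail. For instance, let $b''\ge0$ and let $h_1$ be the hazard rate of $f_{\lambda_1}$. Then $\lambda_1<\dots<\lambda_n$, with $n\ge2$, can be given positive weights forming an admissible law if and only if
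\[
\liminf_{x\to\infty}e^{(\lambda_2-\lambda_1)x}h_1'(x)>0 .
\]
Mixing laws without atoms are obtained in Proposition \ref{reg}. If $\Lambda$ is bounded below, the support of an admissible law always has a least point. Supports which are unbounded below are not treated.

Section 2 contains the general results. We then take up the six NEF's considered by Bar-Lev and Letac: the normal, gamma and inverse Gaussian NEF's in Section 3, and the hyperbolic cosine, Ressel and Kummer type 2 NEF's in Sections 4, 5 and 6.

\section{Necessary and sufficient conditions for mixtures within an NEF to have an increasing hazard rate}

The function $f_\nu/s$ is a Laplace transform which is finite almost everywhere on $(a,\infty)$. It is therefore finite and smooth there, and may be differentiated under the integral sign. Write
\[
\bar F_\nu(x)=\int_x^\infty f_\nu,\qquad h_\nu=\frac{f_\nu}{\bar F_\nu},\qquad \eta_\nu=-\frac{f_\nu'}{f_\nu},\qquad \Delta_\nu=\frac{h_\nu'}{h_\nu}=h_\nu-\eta_\nu .
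\]
The indices $\lambda$, $1$, $2$ stand for $\delta_\lambda$, $\delta_{\lambda_1}$, $\delta_{\lambda_2}$; thus $\eta_\lambda=\lambda+b'$. Supports and closed sets are taken relative to $\Lambda$. Two laws are \emph{equivalent} if they have the same null sets.

We begin with some classical identities (compare Gurland and Sethuraman, 1995, and Glaser, 1980). For fixed $x$ and real $y$ let
\[
\phi_y(\lambda)=y^2\bar F_\lambda-2yf_\lambda-f_\lambda'=\left[(y-h_\lambda)^2-h_\lambda'\right]\bar F_\lambda .
\]
Minimizing a quadratic in $y$ gives
\begin{equation}\label{min}
-h_\nu'\bar F_\nu=\min_y\int\phi_y(\lambda)\,\nu(d\lambda).
\end{equation}
In particular, for $\nu=p\delta_{\lambda_1}+(1-p)\delta_\lambda$ and $r=p\bar F_1(x)/((1-p)\bar F_\lambda(x))$, the inequality $h_\nu'(x)\ge0$ is equivalent to
\begin{equation}\label{two}
(h_\lambda-h_1)^2\le(1+r)h_1'+\left(1+\frac1r\right)h_\lambda' .
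\end{equation}

Suppose for a moment that $b''\ge0$ and that $\nu$ has one or two atoms. The function $\Delta_\nu\bar F_\nu=f_\nu-\eta_\nu\bar F_\nu$ has derivative $-\eta_\nu'\bar F_\nu$. It tends to $0$ at infinity, because $0\le\eta_\lambda\bar F_\lambda\le f_\lambda\to0$ for large $x$ and $\eta_\nu-\eta_\lambda$ is bounded. Hence
\begin{equation}\label{one}
\Delta_\lambda(x)\bar F_\lambda(x)=\int_x^\infty b''(t)\bar F_\lambda(t)dt,
\end{equation}
and for the law $\nu$ of Proposition \ref{BL},
\begin{equation}\label{int}
\Delta_\nu(x)\bar F_\nu(x)=\int_x^\infty\left(b''(t)-\frac{c^2}{\cosh^2(ct+d)}\right)\bar F_\nu(t)dt .
\end{equation}
Condition (\ref{P}) asks that the integrand be nonnegative, while admissibility asks this only of the integral.

The passage from two components to any number rests on the next lemma. Its method is that of the principal representations of Markov and Krein (see Karlin and Studden, 1966), but we give a direct proof.

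\begin{lemma}\label{red}
Let $\nu\ne\delta_{\lambda_1}$ be a law on $[\lambda_1,\lambda_2]\subset\Lambda$ and let $x>a$. There is a law $\nu^*=p^*\delta_{\lambda_1}+(1-p^*)\delta_{\lambda^*}$, with $\lambda_1<\lambda^*\le\lambda_2$ and $p^*\ge\nu(\{\lambda_1\})$, such that
\[
\bar F_{\nu^*}(x)=\bar F_\nu(x),\qquad h_{\nu^*}(x)=h_\nu(x),\qquad h_{\nu^*}'(x)\le h_\nu'(x).
\]
\end{lemma}

\begin{proof}
Put
\[
U(\lambda)=\int_a^xe^{\lambda(x-t)}s(t)dt,\qquad V(\lambda)=\int_x^\infty e^{-\lambda(t-x)}s(t)dt,\qquad \mu=\frac{\nu}{U+V}.
\]
Since $U+V=e^{\lambda x}L(\lambda)$, we have
\begin{equation}\label{mom}
\bar F_\nu(x)=\int Vd\mu,\quad f_\nu(x)=s(x)\int d\mu,\quad -f_\nu'(x)=s(x)\int(\lambda+b'(x))d\mu .
\end{equation}
Let $U_1=U-U(\lambda_1)$ and $V_1=V(\lambda_1)-V$. The derivatives $U_1'$ and $V_1'$ are positive and strictly convex. The first is strictly increasing and the second strictly decreasing. The ratio $\int V_1d\mu/\int U_1d\mu$ is an average of the continuous function $V_1/U_1$ over $(\lambda_1,\lambda_2]$. So there are $\lambda^*$ in this interval and $q>0$ with
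\begin{equation}\label{match}
\int U_1d\mu=qU_1(\lambda^*),\qquad \int V_1d\mu=qV_1(\lambda^*).
\end{equation}

Now $V_1$ is a strictly concave function of $U_1$ which vanishes at $0$. Its tangent gives $V_1\le k_0+k_1U_1$, with $k_0>0$ and with equality at $\lambda^*$. Integrating over $(\lambda_1,\lambda_2]$ and using (\ref{match}) we obtain
\begin{equation}\label{mass}
q\le\mu((\lambda_1,\lambda_2]).
\end{equation}

At $\lambda^*$ we have $U_1'V_1-U_1V_1'=k_0U_1'\ne0$. We can therefore choose $\beta_1,\beta_2$ so that
\[
D(\lambda)=\beta_1U_1(\lambda)+\beta_2V_1(\lambda)-(\lambda-\lambda_1)
\]
satisfies $D(\lambda^*)=D'(\lambda^*)=0$. As $D(\lambda_1)=0$, the derivative $D'$ has another zero $\xi\in(\lambda_1,\lambda^*)$. Thus $\beta_1U_1'+\beta_2V_1'$ takes the value $1$ twice. This forces $\beta_1,\beta_2>0$, since otherwise that function is strictly monotone or nonpositive. Hence $D'$ is strictly convex, negative on $(\xi,\lambda^*)$ and positive outside $[\xi,\lambda^*]$. It follows that $D\ge0$ on $[\lambda_1,\lambda_2]$, and by (\ref{match}),
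\begin{equation}\label{first}
\int(\lambda-\lambda_1)d\mu\le q(\lambda^*-\lambda_1).
\end{equation}

Let $\mu^*=(\int d\mu-q)\delta_{\lambda_1}+q\delta_{\lambda^*}$ and $\nu^*=(U+V)\mu^*$. By (\ref{mass}), $\nu^*(\{\lambda_1\})\ge\nu(\{\lambda_1\})$. By (\ref{match}), the functions $1,U,V$ have the same integrals under $\mu$ and $\mu^*$. So $\nu^*$ is a probability, and by (\ref{mom}) it gives the same values of $\bar F(x)$ and $f(x)$ as $\nu$. Finally (\ref{first}) gives $f_{\nu^*}'(x)\le f_\nu'(x)$, and $h'=h^2+f'/\bar F$.
\end{proof}

\begin{theorem}\label{main1}
Let $\lambda_1<\lambda_2$ be in $\Lambda$ and $0\le p<1$. The following are equivalent.
\begin{enumerate}
\item Every law in $\mathcal M(\lambda_1,\lambda_2,p)$ is admissible.
\item The law $p'\delta_{\lambda_1}+(1-p')\delta_\lambda$ is admissible for all $p'\in(p,1)$ and $\lambda\in(\lambda_1,\lambda_2]$.
\item Inequality (\ref{two}) holds for all $x>a$, all $\lambda\in(\lambda_1,\lambda_2]$ and all $r>p\bar F_1(x)/((1-p)\bar F_\lambda(x))$.
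\end{enumerate}
For $p=0$, that is for the class of all laws on $[\lambda_1,\lambda_2]$, these conditions hold if and only if $h_1$ and $h_2$ are increasing and
\begin{equation}\label{all}
|h_2-h_1|\le\sqrt{h_1'}+\sqrt{h_2'}\quad\text{on }(a,\infty).
\end{equation}
\end{theorem}

\begin{proof}
Clearly 1 implies 2, and 2 is equivalent to 3 by (\ref{two}). If 2 holds, it holds by continuity for $p'\in[p,1]$. Lemma \ref{red} then gives $h_\nu'(x)\ge h_{\nu^*}'(x)\ge0$ for every $x$ and every $\nu\neq\delta_{\lambda_1}$ in the class, which proves 1.

Let $p=0$. Condition 1 makes $h_1$ and $h_2$ increasing, and the infimum over $r>0$ in (\ref{two}) gives (\ref{all}). Conversely, fix $x$. By (\ref{all}) there is $y$ with $\phi_y(\lambda_1)\le0$ and $\phi_y(\lambda_2)\le0$. With $V$ as in the proof of Lemma \ref{red}, the function
\[
\lambda\mapsto\phi_y(\lambda)/f_\lambda(x)=y^2V(\lambda)/s(x)-2y+\lambda+b'(x)
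\]
is convex. So $\phi_y\le0$ on $[\lambda_1,\lambda_2]$, and (\ref{min}) gives 1.
\end{proof}

We turn to the possible supports of admissible laws. If $\nu$ is admissible and $0<\varepsilon<\sup h_\nu$, then $\int e^{\varepsilon x}f_\nu(x)dx<\infty$, so that $L(\lambda-\varepsilon)<\infty$ for $\nu$-almost all $\lambda$. When $\Lambda$ is bounded below this gives
\begin{equation}\label{bound}
0<\sup h_\nu\le\inf(\mathrm{supp}\,\nu)-\inf\Lambda .
\end{equation}
In that case $h_\nu$ is bounded and the support of $\nu$ has a least point.

The next lemma is a variant of known closure properties of weighted distributions (see Jain et al., 1989).

\begin{lemma}\label{weight}
Let $f$ be a positive density whose hazard rate is increasing on $(x_0,\infty)$. Let $g$ be positive, increasing and log concave there, with $fg$ integrable. Then the hazard rate $f(x)g(x)/\int_x^\infty fg$ is increasing on $(x_0,\infty)$.
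\end{lemma}

\begin{proof}
Denote the two hazard rates by $h$ and $\tilde h$. Let $Y_x$ be the residual life under $f$, so that $\Pr(Y_x>t)=\exp(-\int_x^{x+t}h)$. For any positive $g$,
\begin{equation}\label{res}
h(x)/\tilde h(x)=\mathbb E\left[g(x+Y_x)/g(x)\right].
\end{equation}
Here $Y_x$ is stochastically decreasing in $x$, while $g(x+t)/g(x)$ is increasing in $t$ and decreasing in $x$. So the right hand side is decreasing.
\end{proof}

Fix $\lambda_1$ such that $h_1$ is increasing, and write $u=\lambda-\lambda_1\ge0$. Under $f_1$ the variable $Y_x$ is stochastically smaller than an exponential variable of rate $h_1(x)$. Thus (\ref{res}) with $g(x)=e^{-ux}$ yields
\begin{equation}\label{comp}
h_1\le h_\lambda\le h_1+u,\qquad \Delta_\lambda-\Delta_1=h_\lambda-h_1-u\le0 .
\end{equation}
Let $\Phi_\lambda(x)$ be the value of $\phi_y(\lambda)$ at $y=h_1(x)$, that is
\[
\Phi_\lambda=\left[(h_\lambda-h_1)^2-h_\lambda'\right]\bar F_\lambda .
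\]
By (\ref{min}), \emph{a law $\nu$ is admissible as soon as $\int\Phi_\lambda\,\nu(d\lambda)\le0$ on $(a,\infty)$.} We have $\Phi_{\lambda_1}=-h_1'\bar F_1=-\Delta_1f_1$ and
\[
\frac{\Phi_\lambda}{f_\lambda}=\frac{h_1^2}{h_\lambda}-2h_1+\eta_\lambda=u-h_1+\frac{h_1^2}{h_\lambda}-\Delta_1=\frac{(h_\lambda-h_1)^2}{h_\lambda}-\Delta_\lambda .
\]
Together with (\ref{comp}), these three expressions give
\begin{equation}\label{left}
\Phi_\lambda\le-f_\lambda'-h_1f_\lambda,
\end{equation}
\begin{equation}\label{sand}
\frac{u^2}{u+h_1}-\Delta_1\le\frac{\Phi_\lambda}{f_\lambda}\le\min\left(u,\ \frac{u^2}{u+h_1}-\Delta_\lambda\right).
\end{equation}
For $\lambda>\lambda_1$ define
\[
M(\lambda)=\inf\{M\ge0:\ \Phi_\lambda\le Mh_1'\bar F_1\text{ on }(a,\infty)\},\qquad\inf\emptyset=\infty .
\]
This function is lower semicontinuous, hence measurable. Our condition on the left tail is the following; it holds whenever $s$ is log concave.

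\medskip\noindent(E)\quad Either $a>-\infty$, or each $f_\lambda$ is increasing on some half line $(-\infty,x_\lambda]$.

\begin{theorem}\label{main2}
Assume (E) and let $\lambda_1\in\Lambda$.
\begin{enumerate}
\item If $h_1$ is increasing, then every law $\nu$ on $\Lambda\cap[\lambda_1,\infty)$ such that
\begin{equation}\label{lin}
\int_{\lambda>\lambda_1}M(\lambda)\,\nu(d\lambda)\le\nu(\{\lambda_1\})
\end{equation}
is admissible.
\item If $\nu$ is admissible and $\lambda_1$ is the least point of its support, then $h_1$ is increasing, and $M(\lambda)<\infty$ whenever $\nu((\lambda_1,\lambda])>0$.
\item A closed set $S$ with least point $\lambda_1$ is the support of an admissible law if and only if $h_1$ is increasing and $M$ is finite on a dense subset of $S\setminus\{\lambda_1\}$. For $S=\{\lambda_1<\dots<\lambda_n\}$ with $n\ge2$, the condition on $M$ reduces to $M(\lambda_2)<\infty$.
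\item Let $u=\lambda-\lambda_1>0$. If $\Lambda$ is bounded below and $h_1$ is increasing, then $M(\lambda)<\infty$ if and only if
\begin{equation}\label{C}
\inf_{x>x_0}e^{ux}(1+h_1(x))\Delta_1(x)>0\quad\text{for every finite }x_0\ge a .
\end{equation}
If $b''\ge0$, then $M(\lambda)<\infty$ if and only if $\liminf_{x\to\infty}e^{ux}h_1'(x)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Condition (\ref{lin}) implies $\int\Phi_\lambda\,\nu(d\lambda)\le0$.

\emph{Part 2.} Write $f_\nu=f_1R$. Then $R(x)=\int e^{-zx}w(dz)$, where $w$ is a measure on $[0,\infty)$ whose support contains $0$. The functions $m=-R'/R\ge0$ and $v=(\log R)''$ are the mean and variance of the probability $w_x(dz)=e^{-zx}w(dz)/R(x)$. So $1/R$ is increasing and log concave, and $h_1$ is increasing by Lemma \ref{weight}.

Now fix $\lambda=\lambda_1+u$ with $w((0,u])>0$. We claim that there is a finite $x_0\ge a$ such that $R(x_0)<\infty$ and $f_\lambda'\ge0$ on $(a,x_0]$. For $a=-\infty$ this follows from (E). If $a$ is finite and $m(a+)<\infty$, take $x_0=a$. If $a$ is finite and $m(a+)=\infty$, note that $\eta_1+m=\eta_\nu\le h_\nu$ and that $h_\nu$ is bounded near $a$. Then $\eta_\lambda=\eta_1+u\to-\infty$ at $a$, and the claim follows again. By (\ref{left}), $\Phi_\lambda\le0$ on $(a,x_0]$.

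Let $x>x_0$, and choose $\theta>0$ with $w([2\theta,u])>0$. The law $w_x$ is stochastically decreasing in $x$, and $R$ is decreasing, so
\[
w_x([0,\theta])\ge w_{x_0}([0,\theta])>0,\qquad w_x([2\theta,u])\ge e^{-u(x-x_0)}w_{x_0}([2\theta,u]).
\]
Moreover $m\ge2\theta w_x([2\theta,u])$ and $v\ge\theta^2w_x([0,\theta])w_x([2\theta,u])$. Hence there is $\delta>0$ such that $m\ge\delta e^{-ux}$ and $v\ge\delta e^{-ux}$ on $(x_0,\infty)$. The function $g=(1+\varepsilon e^{-ux})/R$ thus satisfies
\[
(\log g)'\ge(\delta-\varepsilon u)e^{-ux},\qquad(\log g)''\le(\varepsilon u^2-\delta)e^{-ux}.
\]
Take $\varepsilon>0$ so small that $g$ is increasing and log concave on $(x_0,\infty)$ and $\varepsilon e^{-ux_0}\le1$. We have $f_\nu g=f_1+\varepsilon'f_\lambda$ with $\varepsilon'=\varepsilon L(\lambda)/L(\lambda_1)$. By Lemma \ref{weight} its hazard rate is increasing on $(x_0,\infty)$. So (\ref{two}) holds there with
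\[
r=\frac{\bar F_1}{\varepsilon'\bar F_\lambda}=\frac{h_\lambda}{\varepsilon e^{-ux}h_1}\ge1 .
\]
By (\ref{comp}), $h_\lambda'/r=\varepsilon e^{-ux}h_1\Delta_\lambda\le h_1'$. Therefore $(h_\lambda-h_1)^2-h_\lambda'\le(2+r)h_1'\le3rh_1'$ on $(x_0,\infty)$, and $M(\lambda)\le3/\varepsilon'$.

\emph{Part 3.} Let $\nu$ be admissible with support $S$. The set of $\lambda>\lambda_1$ with $\nu((\lambda_1,\lambda])=0$ is $\nu$-null. By part 2, $M$ is finite $\nu$-almost everywhere on $S\setminus\{\lambda_1\}$, hence on a dense subset. Conversely, let $\nu_0$ be a measure of mass at most $1$ on $\{\lambda>\lambda_1:M(\lambda)<\infty\}$. After normalization the measure
\begin{equation}\label{build}
\delta_{\lambda_1}+\frac{\nu_0}{1+M}
\end{equation}
satisfies (\ref{lin}). It remains to take for $\nu_0$ a discrete measure whose atoms form a countable dense subset of $S\setminus\{\lambda_1\}$. Finally, if $M(\lambda_2)<\infty$, then $\{\lambda_1,\lambda_2\}$ is the support of an admissible law, and part 2 gives $M(\lambda)<\infty$ for all $\lambda>\lambda_2$.

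\emph{Part 4.} The ratio $f_\lambda/f_1$ is a constant multiple of $e^{-ux}$. If $M(\lambda)<\infty$, the lower bound in (\ref{sand}) gives $u^2/(u+h_1)\le(1+Ce^{ux})\Delta_1$ for some constant $C$, and (\ref{C}) follows. Conversely, under either hypothesis the upper bound in (\ref{sand}) gives $\Phi_\lambda\le Cf_\lambda/(1+h_1)$. Indeed, $h_1$ is bounded by (\ref{bound}) in the first case, and $\Delta_\lambda\ge0$ in the second. So (\ref{C}) bounds $\Phi_\lambda/(\Delta_1f_1)$ from above on each $(x_0,\infty)$. If $a=-\infty$, then $\Phi_\lambda\le0$ near $-\infty$ by (E) and (\ref{left}). Thus $M(\lambda)<\infty$.

When $b''\ge0$, condition (\ref{C}) is equivalent to the stated lower limit being positive. For large $x$ the ratio of $(1+h_1)\Delta_1$ to $h_1'$ lies between two positive constants. Also, if $h_1'>0$ for large $x$, then $\int_x^\infty b''\bar F_1$ is positive and decreasing in $x$, and by (\ref{one}) it is a lower bound for $\Delta_1(x)$.
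\end{proof}

To apply part 4 when $b''\ge0$, note that $\bar F_\lambda(x+t)\ge\bar F_\lambda(x)(1-th_\lambda(x))$ for $t\geq0$ and $x$ beyond the mode of $f_\lambda$. For such $x$, formula (\ref{one}) gives
\begin{equation}\label{hb}
\frac12\min_{[x,\,x+1/h_\lambda(x)]}b''\le h_\lambda'(x)\le h_\lambda(x)\int_x^\infty b''(t)dt .
\end{equation}
The laws (\ref{build}) have an atom at $\lambda_1$. If $b''$ does not decay too fast, this atom can be dispensed with.

\begin{proposition}\label{reg}
Suppose that $b''\ge0$ and $\liminf_{x\to\infty}x^2b''(x)>0$.
\begin{enumerate}
\item For all $\lambda_1<\lambda_2$ in $\Lambda$ there is $p<1$ such that every law in $\mathcal M(\lambda_1,\lambda_2,p)$ is admissible.
\item Every mixing law $\nu_0$ whose support has a least point $\lambda_1$ is equivalent to an admissible law.
\end{enumerate}
\end{proposition}

\begin{proof}
In part 2, fix any $\lambda_2>\lambda_1$ in $\Lambda$. Let $x_0=a$ if $a$ is finite, and otherwise choose $x_0$ so that $f_2$ is increasing on $(-\infty,x_0]$. Fix $x_1>\max(x_0,1)$. By (\ref{one}), (\ref{comp}) and (\ref{hb}) there is $\gamma>0$ such that, for $\lambda_1\le\lambda\le\lambda_2$,
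\begin{equation}\label{low}
\Delta_\lambda\ge\Delta_2\ge\frac{\gamma}{(1+x^2)(1+h_1)}\quad\text{on }(x_0,\infty).
\end{equation}
For the same $\lambda$, (\ref{left}) gives $\Phi_\lambda\le-h_1f_\lambda$ on $(a,x_0]$.

\emph{Part 1.} The quantity $e^{-ux}(1+x^2)(1+h_1)u^2/(u+h_1)$ is bounded for $0<u\le\lambda_2-\lambda_1$ and $x>x_0$. For $x\le x_1$ this follows from $u^2/(u+h_1)\le u$, and for $x>x_1$ from the boundedness of $(ux)^2e^{-ux}$. By (\ref{sand}) and (\ref{low}), $M$ is bounded on $(\lambda_1,\lambda_2]$, say by $M_0$. By (\ref{lin}) we may take $p=M_0/(1+M_0)$.

\emph{Part 2.} By part 1, $M$ is finite everywhere. If $\nu_0$ has an atom at $\lambda_1$, we apply (\ref{build}) to the rest of $\nu_0$. Suppose that it has none, and use $u$ as the variable. Then $\nu_0$ charges $B_n=(2^{-n-1},2^{-n}]$ for infinitely many positive integers $n$, which we list as $n_1<n_2<\cdots$. Take a large integer $K$ and put $\theta=2^{-n_K}$. Let $w$ be the measure on $(0,\theta]$, equivalent to $\nu_0$ there, which on each $B_{n_k}$ with $k\ge K$ is proportional to $\nu_0$ and has mass $1/(k(k+1))$. With $W_n=w((0,2^{-n}])$ we have, for all $n\in\mathbb Z$,
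\[
w(B_n)\le W_{n+1}/K,\qquad W_n\le2W_{n+1}.
\]
For $x>0$ choose $N$ with $2^{N-1}<x\le2^N$. Then $\int e^{-ux}dw\ge W_N/e$, and summing over the sets $B_{N-j}$ gives
\[
\int(ux)^2e^{-ux}dw\le\frac{W_N}{K}\sum_{j\in\mathbb Z}4^j\,2^{\max(j,0)}e^{-2^{j-2}}\le\frac CK\int e^{-ux}dw,
\]
where $C$ is an absolute constant.

Put $\mu=Lw$, $f_\mu=\int f_\lambda d\mu$ and $G=-\int\Phi_\lambda d\mu$. The integral $\int u^2(u+h_1)^{-1}f_\lambda\,d\mu$ is at most $\theta f_\mu$ on $(x_0,x_1]$, and at most $Cf_\mu/(Kx^2h_1)$ on $(x_1,\infty)$. For $K$ large, (\ref{sand}) and (\ref{low}) therefore give $G\ge\frac12\Delta_2f_\mu$ on $(x_0,\infty)$. Also $G\ge h_1f_\mu$ on $(a,x_0]$.

For each $u>\theta$ the number $M^*(\lambda)=\sup_x\max(\Phi_\lambda,0)/G$ is finite. Indeed, on $(x_0,\infty)$ the function $\Phi_\lambda$ is at most a constant multiple of $e^{-(u-\theta)x}f_\mu/(1+h_1)$ by (\ref{sand}), and (\ref{low}) applies. If $a=-\infty$, then $\Phi_\lambda\le0$ near $-\infty$, and $G$ is bounded away from $0$ on the remaining compact interval. The finite measure $\mu+\mathbf 1_{\{u>\theta\}}\nu_0/(1+M^*)$ is equivalent to $\nu_0$ and gives $\Phi_\lambda$ a nonpositive integral. Its normalization is admissible.
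\end{proof}

Several negative results below use the following form of a classical observation on log convex densities (compare Barlow et al., 1963).

\begin{lemma}\label{neg}
If $b''\le0$ for all large $x$, only Dirac masses can be admissible. If $b''<0$ for all large $x$, no law is admissible.
\end{lemma}

\begin{proof}
We have $(\log f_\nu)''=-b''+v$, where $v$ is a variance which is positive unless $\nu$ is a Dirac mass. If $\log f_\nu$ is strictly convex for large $x$, then $1/h_\nu(x)=\int_0^\infty f_\nu(x+t)/f_\nu(x)\,dt$ is strictly increasing for large $x$.
\end{proof}

\section{Applications to the normal, gamma and inverse Gaussian NEF's}

For the first two families, Theorem \ref{main1} reduces to one inequality between numbers. We use the notation (\ref{cd}).

For the normal NEF we may take the variance to be $1$. Then $T=1$, and (\ref{P}) fails for some $x$ if and only if $c>1$.

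For the gamma NEF with shape $\alpha>1$ we have $s(x)=x^{\alpha-1}/\Gamma(\alpha)$, $L(\lambda)=\lambda^{-\alpha}$ and $T(x)=x/\sqrt{\alpha-1}$. The function $z-\sqrt{\alpha-1}\cosh z$ attains its maximum $d_0$ at $z_0$, where
\[
z_0=\log\frac{1+\sqrt\alpha}{\sqrt{\alpha-1}},\qquad d_0=z_0-\sqrt\alpha .
\]
So (\ref{P}) fails for some $x$ if and only if $d<d_0$. (This corrects the constant in Proposition 3 of Bar-Lev and Letac.)

In both families, when (\ref{P}) fails, it fails exactly on an interval $(x_-,x_+)$. By strict convexity of $\cosh$, the endpoints are simple roots of $cT(x)=\cosh(cx+d)$.

\begin{theorem}\label{main3}
Consider the normal NEF, or the gamma NEF with $\alpha>1$. Let $\lambda_1<\lambda_2$ be in $\Lambda$, let $0<p<1$ and let $\nu=p\delta_{\lambda_1}+(1-p)\delta_{\lambda_2}$. The following are equivalent.
\begin{enumerate}
\item Every law in $\mathcal M(\lambda_1,\lambda_2,p)$ is admissible.
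\item The law $\nu$ is admissible.
\item Either (\ref{P}) holds for all $x$, or $f_\nu(x_-)^2+f_\nu'(x_-)\bar F_\nu(x_-)\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence of 2 and 3 is the turning point argument of Glaser (1980) and Gupta and Warren (2001). If (\ref{P}) fails, the function (\ref{int}) decreases on $(a,x_-)$, increases on $(x_-,x_+)$ and then decreases to $0$. It is therefore nonnegative if and only if it is so at $x_-$.

Since 1 implies 2, it remains to deduce 1 from 2. By Theorem \ref{main1} it suffices to show that $\nu$ stays admissible when $\lambda_2$ is lowered and when $p$ is raised.

\emph{Lowering $\lambda_2$.} Fix $p$ and $\lambda_1$. The values of $\lambda_2$ for which $\nu$ is admissible form a closed subset of $(\lambda_1,\infty)$. If the assertion is false, we may thus assume that $\nu$ is admissible for $\lambda_2$ and for no slightly smaller value. For these smaller values (\ref{P}) fails. As $c$ increases with $\lambda_2$ and, in the gamma case, $d$ decreases, (\ref{P}) fails at $\lambda_2$ too. So $x_-$ is a smooth function of $\lambda_2$ nearby.

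Let $H(\lambda_2,x)=f_\nu'+f_\nu^2/\bar F_\nu=h_\nu'\bar F_\nu$. The function $\lambda_2\mapsto H(\lambda_2,x_-(\lambda_2))$ is nonnegative at our value of $\lambda_2$ and negative just to the left of it. So it vanishes there and has a nonnegative derivative. Since $H(\lambda_2,\cdot)\ge0$, we also have $\partial H/\partial x=0$ at $x_-$. Hence at $x=x_-$,
\begin{equation}\label{contra}
0\le\frac{\partial H}{\partial\lambda_2}=-(1-p)\frac{\partial\phi_y}{\partial\lambda}(\lambda_2),\qquad y=h_\nu(x)=\eta_\nu(x).
\end{equation}
With $z=cx+d$ we have $\eta_2-\eta_\nu=ce^z/\cosh z$, which equals $e^z/T(x)$ at $x_-$.

In the normal case $f_\lambda(x)=g(t)$, where $t=x+\lambda$ and $g$ is the standard normal density. Thus $\phi_y=y^2\int_t^\infty g+(t-2y)g(t)$ and
\[
\frac{\partial\phi_y}{\partial\lambda}=g(t)\left[1-(t-y)^2\right].
\]
At $\lambda_2$ and $x_-$ we have $t-y=e^z$ with $z<0$. The derivative is positive, contradicting (\ref{contra}).

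In the gamma case let $t=\lambda x$ and $g(t)=t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. Then $x^2\phi_y=(xy)^2\int_t^\infty g+(t-\alpha+1-2xy)\,t\,g(t)$, and
\[
\frac{\partial\phi_y}{\partial\lambda}=\frac{g(t)}{x}\left[\alpha-(t-\alpha-xy)^2\right].
\]
At $\lambda_2$ and $x_-$ we have $t-\alpha-xy=x(\eta_2-\eta_\nu)-1=\sqrt{\alpha-1}\,e^z-1$. As $x_-$ is the smaller root, $z<z_0$, and this number lies in $(-1,\sqrt\alpha)$. Again the derivative is positive, contradicting (\ref{contra}).

\emph{Raising $p$.} By Lemma \ref{weight}, multiplying $f_\nu$ by $e^{\theta x}$ with $\theta>0$ preserves admissibility. It replaces $\lambda_i$ by $\lambda_i-\theta$. In the normal case the odds $p/(1-p)$ are multiplied by $e^{2c\theta}$, and a translation of $x$ restores the $\lambda_i$.

In the gamma case, admissibility depends only on $p$ and $\kappa=\lambda_2/\lambda_1$, by scaling. As $\theta$ runs over $(0,\lambda_1)$, the new ratio $\kappa'$ runs over $(\kappa,\infty)$, and the odds are multiplied by $(\kappa'/\kappa)^\alpha$. So every $p'\in(p,1)$ gives an admissible law with some ratio $\kappa'>\kappa$. By the first step it does so with the ratio $\kappa$.
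\end{proof}

\textbf{Example 1:} \textit{The normal NEF}

Proposition \ref{BL} applies only to two means at distance at most $2$. Proposition \ref{reg} allows any set of means which is bounded above. If the means lie in an interval of length $2c>2$, the least weight at its upper end which guarantees an increasing hazard rate is given by part 3 of Theorem \ref{main3}, with
\[
x_-=\frac1c\left(\log(c-\sqrt{c^2-1})-d\right).
\]

\textbf{Example 2:} \textit{The gamma NEF}

Here $b''=(\alpha-1)/x^2$. By Lemma \ref{neg}, no law is admissible for $\alpha<1$, and only Dirac masses are for $\alpha=1$. For $\alpha>1$, Proposition \ref{reg} and (\ref{bound}) show that a law is equivalent to an admissible one if and only if its support is bounded away from $0$. The next result measures the distance between (\ref{P}) and the exact condition.

\begin{proposition}\label{gam}
Let $\alpha>1$, $0<p<1$ and $\kappa=\lambda_2/\lambda_1>1$. There is an increasing function $\varepsilon_\alpha$ on $(1,\infty)$ such that every law in $\mathcal M(\lambda_1,\lambda_2,p)$ is admissible if and only if
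\[
\frac{1-p}{p}\,\kappa^\alpha\le\varepsilon_\alpha(\kappa).
\]
Its limits are
\[
\varepsilon_\alpha(1+)=e^{-2d_0}=\frac{\sqrt\alpha-1}{\sqrt\alpha+1}\,e^{2\sqrt\alpha},\qquad\varepsilon_\alpha(\infty)=(\alpha-1)e^\alpha .
\]
\end{proposition}

\begin{proof}
Put $\varepsilon=(1-p)\kappa^\alpha/p=e^{-2d}$. By Theorem \ref{main3} there is a threshold $\varepsilon_\alpha(\kappa)\ge e^{-2d_0}$ for $\varepsilon$, and it is that of the two-point law $\nu$. After scaling, $f_\nu$ is proportional to $x^{\alpha-1}e^{-\theta x}(1+\varepsilon e^{-x})$ with $\theta=1/(\kappa-1)$. By Lemma \ref{weight}, lowering $\theta$ preserves admissibility, so $\varepsilon_\alpha$ is increasing. We have $\eta_\nu=\theta+\zeta$, where
\[
\zeta(x)=\frac{\varepsilon}{e^x+\varepsilon}-\frac{\alpha-1}{x}.
\]
This has the sign of $\varepsilon(x-\alpha+1)e^{-x}-(\alpha-1)$, which is largest at $x=\alpha$. Note that $x_-$, when it exists, does not depend on $\theta$.

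If $\varepsilon<(\alpha-1)e^\alpha$, then $\zeta<0$. For small $\theta$ we get $f_\nu'(x_-)>0$, and $\nu$ is admissible. If $\varepsilon>(\alpha-1)e^\alpha$, then $\zeta(\alpha)>0$, while $h_\nu(\alpha)\to0$ as $\theta\to0$. So $\Delta_\nu(\alpha)<0$ for small $\theta$. This gives the limit at infinity.

If $\varepsilon>e^{-2d_0}$, choose $x$ with $\zeta'(x)<0$. On $[x,\infty)$ both $|\zeta|$ and $|\zeta'|$ are bounded by a constant $C$, so $|h_\nu-\theta|\le C$ there for $\theta>C$. By (\ref{int}) and dominated convergence, $\theta\Delta_\nu(x)\to\zeta'(x)<0$ as $\theta\to\infty$. This gives the limit at $1$.
\end{proof}

Condition (\ref{P}) corresponds to the constant threshold $\varepsilon_\alpha(1+)$. It is thus sharp in the limit of close rates. For distant rates it loses a factor which tends to $(1+\sqrt\alpha)^2e^{\alpha-2\sqrt\alpha}$.

\bigskip
\textbf{Example 3:} \textit{The inverse Gaussian NEF}

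Here $s(x)$ is proportional to $x^{-3/2}e^{-\alpha^2/(2x)}$, so $b''=\alpha^2/x^3-3/(2x^2)$ is negative for large $x$. By Lemma \ref{neg}, no law is admissible.

\section{The hyperbolic cosine NEF}

For $\alpha>0$ this NEF is generated by a density on $\mathbb R$ proportional to $|\Gamma(\frac{\alpha+ix}2)|^2$, and $\Lambda=(-\frac\pi2,\frac\pi2)$ (Morris, 1982). Bar-Lev and Letac study two-point mixtures for $\alpha=1$ and $\alpha=2$. We can treat every $\alpha$.

\begin{proposition}
If $\alpha>1$, a mixing law is equivalent to an admissible one if and only if its support is bounded away from $-\pi/2$. If $\alpha=1$, the admissible laws are the Dirac masses. If $\alpha<1$, no law is admissible.
\end{proposition}

\begin{proof}
Let $\psi=\Gamma'/\Gamma$. The expansion
\begin{equation}\label{psi}
\psi'(z)=\frac1z+\frac1{2z^2}+O(|z|^{-3}),\qquad\mathrm{Re}\,z>0,\quad|z|\to\infty,
\end{equation}
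gives, as $x\to\infty$,
\[
b''(x)=\frac12\mathrm{Re}\,\psi'\left(\frac{\alpha+ix}2\right)=\frac{\alpha-1}{x^2}+O(x^{-3}).
\]
For $\alpha<1$ we apply Lemma \ref{neg}. For $\alpha\ge1$ the function $b$ is convex, by a theorem of Shanbhag which is reproved as Proposition 4 in Bar-Lev and Letac (2012). The case $\alpha>1$ thus follows from Proposition \ref{reg} and (\ref{bound}).

For $\alpha=1$ we have $s(x)=1/(2\cosh\frac{\pi x}2)$ and $b''(x)\sim\pi^2e^{-\pi x}$. By (\ref{bound}) and (\ref{hb}), $e^{\pi x}h_1'(x)$ stays between two positive constants for large $x$. By part 4 of Theorem \ref{main2}, $M(\lambda)<\infty$ if and only if $\lambda-\lambda_1\ge\pi$, which is impossible in $\Lambda$. By (\ref{bound}) and part 2 of that theorem, an admissible law is a Dirac mass. Dirac masses are admissible since $b$ is convex.
\end{proof}

\noindent\textbf{Remark.} The last argument also applies to $s(x)=(\cosh\frac{\pi x}2)^{-\beta}$ with $\beta>1$, where $\Lambda$ has length $\beta\pi$. A set $\{\lambda_1<\dots<\lambda_n\}$ with $n\geq2$ is then the support of an admissible law if and only if $\lambda_2-\lambda_1\ge\pi$. Two members of this NEF can be mixed when they are far apart, and not when they are close.

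\section{The Ressel NEF}

This NEF (see Letac and Mora, 1990) is generated by the probability density
\[
s_\alpha(x)=\frac{\alpha\,x^{x+\alpha-1}e^{-x}}{\Gamma(x+\alpha+1)},\qquad x>0,\ \alpha>0 .
\]

\begin{proposition}\label{ressel}
For every $\alpha>0$, no mixing law is admissible, and the hazard rate of $s_\alpha$ is strictly decreasing for large $x$.
\end{proposition}

\begin{proof}
By (\ref{psi}),
\[
b''(x)=-\frac1x+\frac{\alpha-1}{x^2}+\psi'(x+\alpha+1)=-\frac3{2x^2}+O(x^{-3}).
\]
Lemma \ref{neg} applies, and its proof applies to $s_\alpha$ as well.
\end{proof}

\noindent\textbf{Remark.} Proposition 8 in the arXiv version of Bar-Lev and Letac states that $s_\alpha$ is log concave for $\alpha$ in an interval. The discrepancy comes from their formula (22), where the term $-1/x$ appears as $-(\alpha-1)/x$. Proposition \ref{ressel} also disproves the conjecture made there that $s_\alpha$ has an increasing hazard rate for all $\alpha\ge1$.

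\section{The Kummer type 2 NEF}

For $A>-1$ and real $B$, this NEF is generated by $s(x)=x^A(1+x)^{B-A}$ on $(0,\infty)$. We have $\Lambda=(0,\infty)$ and
\[
b''(x)=\frac{A+2Ax+Bx^2}{x^2(1+x)^2}.
\]
Bar-Lev and Letac study (\ref{P}) for $A=0$ and $B>0$. The general case shows that the growth condition in Proposition \ref{reg} cannot be omitted.

\begin{proposition}
Let $\nu_0$ be a mixing law which is not a Dirac mass. It is equivalent to an admissible law if and only if its support has a least point $\lambda_1>0$ and
\begin{enumerate}
\item either $A\ge0$ and $B>0$;
\item or $A>0$, $B=0$ and $\nu_0(\{\lambda_1\})>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
A least point is necessary by (\ref{bound}). If $A<0$, then $h_\nu\ge f_\nu\to\infty$ as $x\to0$, so no law is admissible. Lemma \ref{neg} excludes $B<0$ and $A=B=0$. Case 1 follows from Proposition \ref{reg}.

Let $A>0$ and $B=0$. Then $b''>0$ and $b''\sim2A/x^3$. By (\ref{hb}) and Theorem \ref{main2}, $M$ is finite everywhere, and (\ref{build}) shows that an atom at $\lambda_1$ is sufficient. Conversely, let $\nu$ be admissible. By (\ref{bound}), $h_\nu\le\lambda_1$, so $\bar F_\nu(x)\ge e^{-\lambda_1x}$. If $\nu$ had no atom at $\lambda_1$, then $s\le1$ and dominated convergence would give $f_\nu(x)=o(e^{-\lambda_1x})$. Hence $\bar F_\nu(x)=o(e^{-\lambda_1x})$, a contradiction.
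\end{proof}

\noindent\textbf{Practical conclusion.} Take $A,B\ge0$, not both zero, and any $0<\lambda_1<\dots<\lambda_n$. The numbers $M(\lambda_j)$, $j\ge2$, are finite, and each is obtained by maximizing a function of the one variable $x$. The mixture $\sum p_jf_{\lambda_j}$ has an increasing hazard rate whenever $\sum_{j\ge2}p_jM(\lambda_j)\le p_1$. The same rule holds for any finite subset of $\Lambda$ in the normal NEF, and in the gamma and hyperbolic cosine NEF's with $\alpha>1$.

\begin{thebibliography}{99}

\bibitem{BLe} Bar-Lev, S. K. and Letac, G. (2012). Increasing hazard rate of mixtures for natural exponential families. \textit{Adv. Appl. Probab.} \textbf{44}, 373--390. arXiv:1004.4258.

\bibitem{BMP} Barlow, R. E., Marshall, A. W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. \textit{Ann. Math. Statist.} \textbf{34}, 375--389.

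\bibitem{BLS1} Block, H. W., Li, Y. and Savits, T. H. (2003). Initial and final behaviour of failure rate functions for mixtures and systems. \textit{J. Appl. Probab.} \textbf{40}, 721--740.

\bibitem{BLS2} Block, H. W., Li, Y. and Savits, T. H. (2005). Mixtures of normal distributions: modality and failure rate. \textit{Statist. Probab. Lett.} \textbf{74}, 253--264.

\bibitem{G} Glaser, R. E. (1980). Bathtub and related failure rate characterizations. \textit{J. Amer. Statist. Assoc.} \textbf{75}, 667--672.

\bibitem{GW} Gupta, R. C. and Warren, R. (2001). Determination of change points of non-monotonic failure rates. \textit{Comm. Statist. Theory Methods} \textbf{30}, 1903--1920.

\bibitem{GS} Gurland, J. and Sethuraman, J. (1995). How pooling failure data may reverse increasing failure rates. \textit{J. Amer. Statist. Assoc.} \textbf{90}, 1416--1423.

\bibitem{JSB} Jain, K., Singh, H. and Bagai, I. (1989). Relations for reliability measures of weighted distributions. \textit{Comm. Statist. Theory Methods} \textbf{18}, 4393--4412.

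\bibitem{KS} Karlin, S. and Studden, W. J. (1966). \textit{Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, New York.

\bibitem{LM} Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. \textit{Ann. Statist.} \textbf{18}, 1--37.

\bibitem{Ly} Lynch, J. D. (1999). On conditions for mixtures of increasing failure rate distributions to have an increasing failure rate. \textit{Probab. Engrg. Inform. Sci.} \textbf{13}, 33--36.

\bibitem{Mo} Morris, C. N. (1982). Natural exponential families with quadratic variance functions. \textit{Ann. Statist.} \textbf{10}, 65--80.

\end{thebibliography}

\end{document}
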